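\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\renewcommand{\labelenumi}{\normalfont(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pP}{\mathsf{P}}
\newcommand{\pQ}{\mathsf{Q}}
\newcommand{\pM}{\mathsf{M}}
\newcommand{\pR}{\mathsf{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\allowdisplaybreaks

\title{Locating unobserved junctions from\\ Gaussian Whittle--Mat\'ern fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what one realization of a Whittle--Mat\'ern field, observed along a single road of a compact metric graph, reveals about the unobserved edges that branch off from the road. We first determine when two graphs give equivalent laws on the road. We then show that a junction of degree $d$ at an unknown position can be located exactly if and only if the smoothness $\nu$ is at least a constant $\nu_d$. This constant solves an explicit equation, and $\nu_3\approx 0.971$, $\nu_4\approx0.959$. Below it, adding a junction at a random position does not change the null sets of the law. Finally, we consider observations with spacing $1/n$. The optimal localization error is of order $1/n$ if $\nu_d<\nu<1$. If $\nu=\nu_d$, it is a random power of $1/n$, whose exponent has the arcsine distribution in the limit.
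\end{abstract}

\section{Introduction}
Data on street and river networks are often collected on a small part of the network, such as one highway or the main stem of a river. The graph used in the analysis then leaves out side streets or tributaries, and one would like to know whether the data carry a trace of them. We consider this question for the Whittle--Mat\'ern fields of Bolin, Simas and Wallin \cite{BSW}, which solve
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W \qquad\text{on }\Gamma .
\end{equation}
Here $\Gamma$ is a compact metric graph, $\Delta_\Gamma$ is its Kirchhoff Laplacian, $\mathcal W$ is Gaussian white noise, $\kappa,\tau>0$, and $\nu=\alpha-1/2>0$ is the smoothness. It is proved in \cite[Proposition 2]{BSW} that vertices of degree two have no effect on $u$, and it is observed there that vertices of higher degree change the marginal variance. A change in the variance need not be apparent from one realization, however. We therefore ask: \emph{given the values of $u$ along one road, can one tell where the side streets are?}

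As far as we know, earlier statistical work on these fields takes the graph as given. On a fixed graph, two Whittle--Mat\'ern fields have equivalent laws exactly when they share $\alpha$ and $\tau$ \cite[Proposition 2]{BSWinf}, in analogy with the Euclidean case \cite{Zhang}. The Markov structure for integer $\alpha$ is described in \cite{BSWmarkov,BSWbridge}, and the recovery of a coefficient of an elliptic equation on a known graph is studied in \cite{BLS}. Our first result extends the equivalence criterion to two different graphs that share a road. It shows that a junction at a \emph{known} position can be detected without error whenever $\alpha\ne1$.

The situation changes when the position is unknown. If $\nu>1$, the junctions are the points where the sample path has a corner, and one might expect differentiability to be what decides the matter. We show that the transition takes place slightly earlier, at a value $\nu_d<1$ that depends on the degree. For example, if $\nu=0.965$, one can find every four-way crossing on the road, whereas randomly placed T-junctions cannot be found at all. We also determine how accurately a junction can be located from finitely many observations when $\nu<1$. At the critical smoothness this leads to an arcsine law.

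The closest earlier result that we know of is due to Davis and Monroe \cite{DM}. They added the signal $\varepsilon\sqrt{(t-U)^+}$, with $U$ uniform, to a Brownian motion, and showed that the resulting law is absolutely continuous for small $\varepsilon$ and singular for large $\varepsilon$. A complete description, and the link to Gaussian multiplicative chaos \cite{Kahane}, is given in \cite{Yaskov}; see \cite{cusp} for related work on locating cusps. A junction changes the covariance instead of the mean. Its log-likelihood is therefore not a Gaussian field, and there is no amplitude to tune. We borrow two ideas from that area: the truncated second moment method, as in \cite{Ber}, and the change of measure argument of \cite{LPP}.

The article is organized as follows. Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:road} reduces the field on a road to an explicit process on the real line. The main results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. We end with a discussion in Section~\ref{sec:discussion}. The standard facts (G1)--(G5) on Gaussian measures that we use are listed in Appendix~\ref{app}.

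\section{Roads and notation}\label{sec:notation}
All metric graphs are connected and have finitely many edges, each of finite length. The operator $\Delta_\Gamma$ is the second derivative on the edges, acting on continuous functions whose outgoing derivatives sum to zero at each vertex. With $L=\kappa^2-\Delta_\Gamma$, the solution of \eqref{eq:spde} is the centered Gaussian field with covariance operator $\tau^{-2}L^{-\alpha}$. We use its continuous modification \cite[Theorem 3]{BSW}.

Interior points of edges are assigned degree two. A \emph{road} is an injective path in $\Gamma$ whose endpoints have degree two. We identify it with an interval $J=[0,\ell]$ through arc length. A \emph{junction} is a point of $J$ of degree $d\geq3$, and the \emph{configuration} of the road is the list $\bc=\{(x_i,d_i)\}$ of its junctions and their degrees. We write
\[
\theta=1-2/d,\qquad \theta_i=1-2/d_i .
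\]
Nothing is assumed about the rest of the graph. In particular, side edges may be arbitrarily short and may rejoin the road. The law of $u|_J$ on $C(J)$ is denoted by $\pP_\Gamma$.

For measures, $\sim$ means equivalence. For nonnegative quantities, $\asymp$ means that each is at most a constant times the other. An estimator is a Borel function of the data. The middle third of an interval $B$ is denoted by $B^*$. The letter $C$ denotes constants which may depend on the model parameters and on intervals that are held fixed.

\section{Whittle--Mat\'ern fields along a road}\label{sec:road}
The covariance of $u|_J$ depends on the whole graph. In this section we show that, up to equivalence, only the configuration matters. We combine covariance tapering \cite{KSN} with finite speed of propagation for the wave equation \cite{CGT,KPS}.

Let $r_M$ be the Mat\'ern covariance on $\R$ with Fourier transform $(1+k^2)^{-\alpha}$. For $\delta>0$, choose an even $\zeta\in C_c^\infty(-\delta,\delta)$ with $\zeta(0)=1$ and $\hat\zeta\geq0$, and put $r=\zeta r_M$ and $F=\hat r$. Then $F$ is the convolution of $(1+k^2)^{-\alpha}$ with a rapidly decreasing probability density. Hence $F>0$ and
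\begin{equation}\label{eq:F}
F(k)=k^{-2\alpha}\bigl(1+O(k^{-1})\bigr),\qquad F''(k)=O(k^{-2\alpha-2}),\qquad k\to\infty .
\end{equation}
By the series expansion of the Bessel function $K_\nu$, there are even functions $r_0,r_1\in C_c^\infty(\R)$ with $r_1(0)\neq0$ such that, for $w>0$,
\begin{equation}\label{eq:r}
r(w)=\begin{cases} r_0(w)+w^{2\nu}r_1(w), &\nu\notin\N,\\ r_0(w)+w^{2\nu}\log(w)\,r_1(w), &\nu\in\N.\end{cases}
\end{equation}
For a configuration $\bc$ whose junctions are more than $2\delta$ apart, define
\[
\varrho_{\bc}(s,t)=r(s-t)-\sum_i\theta_i\, r(|s-x_i|+|t-x_i|),\qquad s,t\in\R .
\]

\begin{Proposition}\label{prp:local}
The function $\varrho_\bc$ is the covariance of a centered Gaussian measure $\pQ_\bc$ on $C(\R)$. If $J$ is a road in $\Gamma$ with configuration $\bc$ and $\tau=1$, then $\pP_\Gamma\sim\pQ_\bc|_J$.
\end{Proposition}

\begin{proof}
Make the endpoints of $J$ vertices, and assume first that all edges are longer than $2\delta$. Let $k_j^2$ be the eigenvalues of $-\Delta_\Gamma$. Weyl's law and \eqref{eq:F} give $\sum_j(F(k_j)(\kappa^2+k_j^2)^\alpha-1)^2<\infty$. By (G1), the law of $u$ is equivalent to that of the centered Gaussian field with covariance operator
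\begin{equation}\label{eq:wave}
F(\sqrt{-\Delta_\Gamma})=2\int_0^\delta r(w)\cos(w\sqrt{-\Delta_\Gamma})\,dw ,
\end{equation}
which therefore has continuous paths.

Take $\psi\in C_c^\infty(0,\ell)$ vanishing near the junctions. Let $\Psi_i(y)=\psi(x_i+y)+\psi(x_i-y)$ for $y>0$, and $\Psi_i(y)=0$ otherwise. For $0\le w\le\delta$, consider the function on $\Gamma$ that equals
\[
\tfrac12\bigl(\psi(s+w)+\psi(s-w)\bigr)-\tfrac12\sum_i\theta_i\Psi_i(w-|s-x_i|)
\]
on the road prolonged by $\delta$ at both ends, equals $\Psi_i(w-y)/d_i$ at distance $y\le\delta$ from $x_i$ along each side edge, and vanishes elsewhere. It is continuous at $x_i$ because $(1-\theta_i)/2=1/d_i$. Its outgoing derivatives at $x_i$ sum to $(\theta_i-(d_i-2)/d_i)\Psi_i'(w)=0$. It solves the wave equation with initial data $(\psi,0)$, so it equals $\cos(w\sqrt{-\Delta_\Gamma})\psi$. Substituting in \eqref{eq:wave} gives the value $\int\varrho_\bc(s,t)\psi(t)\,dt$ at $s\in J$. Thus the covariance on $J$ is $\varrho_\bc$.

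Now apply this to a long path with $d_i-2$ long pendant edges at each $x_i$. It follows that $\pQ_\bc$ exists, and that the equivalence class of its restriction to a bounded interval does not depend on $\delta$ or $\zeta$. This removes the assumption on the edge lengths.
\end{proof}

We write $\pQ=\pQ_\emptyset$, and $\pQ_{x,d}$ if there is a single junction, with $\pQ_{x,2}=\pQ$. Let $q_\bc(\psi)=\iint\varrho_\bc(s,t)\psi(s)\psi(t)\,ds\,dt$. This form is affine in $(\theta_i)$. It is nonnegative at the corners of the unit cube, as one sees by taking $d_i=2$ or $d_i\to\infty$, and hence on the whole cube. By convexity and \eqref{eq:F},
\begin{equation}\label{eq:dom}
q_\bc\geq(1-\max_i\theta_i)\,q_\emptyset\asymp\|\cdot\|^2_{H^{-\alpha}(\R)},\qquad
q_\bc\asymp q_{\bc'}\ \text{ if $\bc$ and $\bc'$ have the same positions.}
\end{equation}
The next lemma, a version of the IMS localization formula, lets us treat one junction at a time.

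\begin{Lemma}\label{lem:patch}
Let $\bc$ be the disjoint union of $\bc_0,\dots,\bc_N$, some of which may be empty. Let $\chi_0,\dots,\chi_N$ be smooth functions with compactly supported derivatives, such that $\sum\chi_i^2=1$ and $\chi_i=1$ within distance $\delta$ of the junctions of $\bc_i$. If $v_0,\dots,v_N$ are independent with laws $\pQ_{\bc_i}$, then the law of $\sum\chi_iv_i$ is equivalent to $\pQ_\bc$.
\end{Lemma}

\begin{proof}
The sum has covariance $\varrho_\bc-D$, where $D(s,t)=\frac12\sum_i(\chi_i(s)-\chi_i(t))^2r(s-t)$. This is $(s-t)^2r(s-t)$ times a function in $C_c^\infty(\R^2)$. By the bound on $F''$, we have $D\in H^{2\alpha}(\R^2)\subset H^\alpha(\R)\otimes H^\alpha(\R)$, so $D$ is a Hilbert--Schmidt form on $H^{-\alpha}(\R)$. By \eqref{eq:dom} and the identity $\psi=\sum\chi_i(\chi_i\psi)$, both $q_\bc(\psi)$ and $\sum q_{\bc_i}(\chi_i\psi)$ are at least a constant times $\|\psi\|^2_{H^{-\alpha}}$. The result follows from (G1).
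\end{proof}

\section{Visible and invisible junctions}\label{sec:results}
This section contains the main results, whose proofs are deferred to Section~\ref{sec:proofs}. We begin by comparing two given graphs.

\begin{Theorem}\label{thm:known}
Let $J$ be a road in both $\Gamma$ and $\Gamma'$, and let the two fields have parameters $(\kappa,\tau,\alpha)$ and $(\kappa',\tau',\alpha')$. Then $\pP_\Gamma\sim\pP_{\Gamma'}$ if and only if $\alpha=\alpha'$, $\tau=\tau'$, and one of the following holds:
\begin{enumerate}
\item $\alpha=1$;
\item $\alpha\in\{2,3,\dots\}$ and the junctions have the same positions;
\item $\alpha\notin\N$ and the junctions have the same positions and degrees.
\end{enumerate}
In all other cases the laws are orthogonal.
\end{Theorem}

For unknown positions, the relevant quantity is the relative entropy that a junction contributes per unit of logarithmic frequency. For $0<\nu<1$ it turns out to be
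\begin{equation}\label{eq:I}
\cI(\nu,d)=\frac{\mu^2-\nu^2}{4}-\frac{d-2}{d}\,\frac{\nu\cot(\pi\nu)}{\pi},\qquad
\mu=\frac1\pi\arccos\Bigl(\frac{4-d}{d}\cos(\pi\nu)\Bigr).
\end{equation}

\begin{Proposition}\label{prp:threshold}
For each $d\geq3$, the equation $\cI(\nu,d)=1$ has a unique solution $\nu_d\in(0,1)$. We have $\cI<1$ for $\nu<\nu_d$ and $\cI>1$ for $\nu>\nu_d$. Further, $\nu_3>\nu_4>\dots>1/2$.
\end{Proposition}

\begin{table}[h]
\centering
\caption{The critical smoothness, rounded to three decimals.}\label{tab}
\begin{tabular}{rccccc}
\toprule
$d$ & $3$ & $4$ & $5$ & $6$ & $d\to\infty$\\
\midrule
$\nu_d$ & $0.971$ & $0.959$ & $0.951$ & $0.947$ & $0.924$\\
\bottomrule
\end{tabular}
\end{table}

We call the degree $d$, and any junction of that degree, \emph{visible} if $\nu\geq\nu_d$ and \emph{invisible} otherwise; see Table~\ref{tab}. The next two theorems justify these names.

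\begin{Theorem}\label{thm:visible}
Fix $\alpha>1/2$ and $\tau>0$. There is a Borel set $\Phi\subset C(J)\times(0,\ell)$ such that, for every $\kappa>0$ and every graph with road $J$, the set $\{x:(u|_J,x)\in\Phi\}$ is almost surely equal to the set of visible junctions. If $\alpha\notin\N$, their degrees are almost surely given by a Borel function of $(u|_J,x)$, which also does not depend on $\kappa$ or on the graph.
\end{Theorem}

Below, families of graphs $\Gamma_x$ are assumed to be such that $x\mapsto\pP_{\Gamma_x}$ is measurable.

\begin{Theorem}\label{thm:invisible}
Let $J$ have configuration $\bc$ in $\Gamma$, and let $d_1,\dots,d_N$ be invisible degrees. Let $X=(X_1,\dots,X_N)$ have a Lebesgue density on $J^N$. Given $X$, let $u$ be the field on a graph $\Gamma_X$ in which $J$ has configuration $\bc\cup\{(X_i,d_i)\}_{i\le N}$. Then
\begin{enumerate}
\item the law of $u|_J$ is equivalent to $\pP_\Gamma$;
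\item every estimator $\hat x(u|_J)$ almost surely differs from all of $X_1,\dots,X_N$.
\end{enumerate}
\end{Theorem}

Thus no test can detect invisible junctions without error, although for $\alpha\ne1$ the law in (i) is a mixture of measures that are all orthogonal to $\pP_\Gamma$.

We finally turn to finite samples. Let $X$ be uniform on a compact interval $J_0\subset(0,\ell)$. Given $X$, let $u$ be the field on a graph $\Gamma_X$ in which $(X,d)$ is the only junction of $J$. Define
\[
p_n(\epsilon)=\sup_{\hat x_n}\Pr(|\hat x_n-X|\le\epsilon),
\]
where the supremum is over all estimators based on $u(j/n)$, $0\le j\le n\ell$.

\begin{Theorem}\label{thm:rates}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item If $\nu<\nu_d$, then $p_n(\epsilon_n)\to0$ whenever $\epsilon_n\to0$.
\item If $\nu=\nu_d$, then $p_n(n^{-z})\to\frac2\pi\arccos\sqrt z$ for every $z\in(0,1)$. A single sequence of randomized estimators attains this limit for all $z$.
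\item If $\nu_d<\nu<1$, then $p_n(\epsilon_n)\to1$ if $n\epsilon_n\to\infty$, and $p_n(\epsilon_n)\to0$ if $n\epsilon_n\to0$.
\end{enumerate}
\end{Theorem}

The three cases have a common explanation. The logarithm of the posterior mass at distance $e^{-m}$ from $X$ behaves like a random walk in $m$ with drift $\cI-1$. The error is determined by the time at which this walk attains its maximum over $m\le\log n$.

\section{Proofs of the results in Section~\ref{sec:results}}\label{sec:proofs}
Except when two values of $\tau$ are compared, we take $\tau=1$. The coordinate process on $C(\R)$ is denoted by $v$.

\subsection{Smooth fields and known positions}

\begin{Lemma}\label{lem:kink}
Let $\nu\geq1$ and let $B$ be a compact interval. There is a Borel set $E_B\subset C(B)$ such that $\pQ(E_B)=0$, and $\pQ_{x,d}(E_B)=1$ for all $x\in B^*$ and $d\geq3$.
\end{Lemma}

\begin{proof}
For large $j$, put $D_j(x)=2^j(v(x+2^{-j})-2v(x)+v(x-2^{-j}))$. Dropping the stationary part of the covariance, we get under $\pQ_{x,d}$ that
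\begin{equation}\label{eq:kink}
\pE D_j(x)^2\geq-4\theta\,4^j\bigl(r(2^{1-j})-2r(2^{-j})+r(0)\bigr)=-4\theta r''(w_j)
\end{equation}
for some $w_j\in(0,2^{1-j})$. If $\nu>1$, the right side tends to $-4\theta r''(0)>0$. Since $D_j(x)$ is Gaussian, the event $D_j(x)\to0$ then has probability zero. The paths under $\pQ$ are $C^1$ by \eqref{eq:F}, so we may take $E_B=C(B)\setminus C^1(B)$.

If $\nu=1$, let $E_B=\{\limsup_j j^{-1/2}\sup_{x\in B^*}|D_j(x)|=\infty\}$. Under $\pQ$, the bound $F(k)\le C|k|^{-3}$ gives $\pE D_j(x)^2\le C$ and $\pE(D_j(x)-D_j(y))^2\le C2^j|x-y|$. By the inequalities of Dudley and Borell, the supremum of $|D_j|$ over an interval of length $2^{-j}$ has Gaussian tails, uniformly in $j$. A union bound and the Borel--Cantelli lemma give $\pQ(E_B)=0$.

Since $r\le r(0)$, we have $r_1(0)>0$ in \eqref{eq:r}, and so $-r''(w)\asymp\log(1/w)$ near zero. Under $\pQ_{x,d}$, the variances of $j^{-1/2}D_j(x)$ are thus bounded below by \eqref{eq:kink}. Their covariances with each $v(t)$ tend to zero, because $r$ is Lipschitz. Hence no subsequence converges in $L_2$, and (G4) gives $\pQ_{x,d}(E_B)=1$.
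\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We start with sufficiency. Proposition~\ref{prp:local} covers (iii), and allows us to assume $\kappa=\kappa'$ in (i) and (ii). Add vertices of degree two so that both graphs have the same vertices on $J$, including its endpoints. Let $L_D$ be $L$ with Dirichlet conditions at all vertices. The range of $L^{-1}-L_D^{-1}$ consists of edgewise solutions of $f''=\kappa^2f$, so $L^{-\alpha}-L_D^{-\alpha}$ has finite rank for $\alpha\in\N$. Since $L_D^{-\alpha}$ acts on each edge separately, the covariances of $\pP_\Gamma$ and $\pP_{\Gamma'}$ differ by a form of finite rank. By (G1), it remains to see that they are comparable. In case (ii), this follows from Proposition~\ref{prp:local} and \eqref{eq:dom}. In case (i), the Cameron--Martin space of $u$ is $H^1(\Gamma)$ \cite[Proposition 3]{BSW}, so both laws have Cameron--Martin space $H^1(J)$.

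Conversely, suppose that $\pP_\Gamma\sim\pP_{\Gamma'}$. Let $x\in(0,\ell)$ have degrees $d,d'\geq2$ in the two graphs. By Proposition~\ref{prp:local}, the corresponding measures $\pQ_{x,d}$ and $\pQ_{x,d'}$, scaled by $1/\tau$ and $1/\tau'$, are equivalent on a small interval around $x$. Fix an integer $N>\max\{\alpha,\alpha'\}$ and a nonzero $\psi\geq0$ in $C_c^\infty(1,2)$. Put
\[
\xi_\epsilon=\epsilon^{-\nu}\int v(x+\epsilon s)\psi^{(N)}(s)\,ds .
\]
Its variance under $\pQ_{x,d}$ is
\[
\frac1{2\pi}\int\epsilon^{-2\alpha}F(k/\epsilon)k^{2N}|\hat\psi(k)|^2dk-\theta\epsilon^{2N-2\nu}\iint r^{(2N)}(\epsilon(s+t))\psi(s)\psi(t)\,ds\,dt .
\]
By \eqref{eq:F} and \eqref{eq:r}, this tends to $a-\theta b$ as $\epsilon\to0$, where $a>0$ and $b$ do not depend on $d$. Moreover, $b\neq0$ unless $2\nu$ is an odd integer, that is, unless $\alpha\in\N$.

At a point with $d=d'=2$, comparability of the variances forces $\alpha=\alpha'$. Next, $\pE(\xi_\epsilon v(t))=O(\epsilon^{N-\nu})$ for $t\ne x$, so $\xi_\epsilon\to0$ weakly in $L_2$. The difference of the two covariance forms is compact by (G1), and therefore
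\[
\tau^{-2}(a-\theta b)=(\tau')^{-2}(a-\theta'b).
\]
Taking $d=d'=2$ gives $\tau=\tau'$. If $\alpha\notin\N$, it then follows that $d=d'$ at every point. If $\alpha\in\{2,3,\dots\}$, Lemma~\ref{lem:kink} shows that $d=2$ if and only if $d'=2$. The last claim is part of (G1).
\end{proof}

\subsection{The likelihood of a junction}
In this subsection, $0<\nu<1$ and $d\geq3$ are fixed, and $\cI=\cI(\nu,d)$. Define
\[
\phi(a)=-\frac{2\theta}{\pi}\cot(\pi\nu)\frac{\sinh(\nu a)}{\sinh a},\qquad
f(a)=\int_\mu^\nu\frac{\sinh(\lambda a)}{\sinh a}\,d\lambda,\qquad a\in\R .
\]
For $0<\lambda<1$, the Fourier transform of $\sinh(\lambda a)/\sinh a$ is $\pi\sin(\pi\lambda)/(\cosh\pi\omega+\cos\pi\lambda)$. Since $\cos\pi\mu=(1-2\theta)\cos\pi\nu$, we obtain
\begin{equation}\label{eq:symbol}
\hat\phi(\omega)=\frac{-2\theta\cos\pi\nu}{\cosh\pi\omega+\cos\pi\nu},\qquad \hat f=\log(1+\hat\phi),\qquad \cI=\frac{\phi(0)-f(0)}2 .
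\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp:threshold}]
For $\nu\le1/2$, \eqref{eq:I} gives $\cI\le1/4$. By \eqref{eq:symbol},
\[
\cI=\frac1{4\pi}\int_\R\bigl(\hat\phi-\log(1+\hat\phi)\bigr)\,d\omega .
\]
For $\nu>1/2$, the function $\hat\phi$ is positive and strictly increasing in both $\nu$ and $d$, and hence so is $\cI$. Finally, $\cI$ is continuous and tends to infinity as $\nu\uparrow1$.
\end{proof}

We need the Wiener--Hopf factors of $1+\hat\phi$. With $f_+=f1_{[0,\infty)}$, let
\[
g=\sum_{j\geq1}\frac{f_+^{*j}}{j!},\qquad \bar g=-\sum_{j\geq1}\frac{(-f_+)^{*j}}{j!}.
\]
Since $f$ and $f'$ decay exponentially, $g$ and $\bar g$ are $C^1$ on $[0,\infty)$, and they and their derivatives are $O(e^{-\eta a})$ for some $\eta>0$. Taking Fourier transforms shows that $g-\bar g=g*\bar g$ and
\begin{equation}\label{eq:WH}
\phi(a)=g(a)+\int_0^\infty g(a+s)g(s)\,ds,\qquad a\geq0 .
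\end{equation}
As $g(0)=f(0)$, this gives $\int_0^\infty g^2=2\cI$.

Let $\bn_x(k)=(\cos kx,\sin kx)^\top$. Under $\pQ$ we have the spectral representation
\[
v(t)=\pi^{-1/2}\int_0^\infty F(k)^{1/2}\,\bn_t(k)\cdot dW(k),
\]
where $W$ is a planar Brownian motion, whose law we denote by $\bbP$. The functions $F^{1/2}\bn_t$ span $L_2(\R_+;\R^2)$. So, at rational arguments, each of $v$ and $W$ is an $L_2$ limit of finite linear combinations of values of the other. By choosing approximations that converge geometrically fast, we get Borel maps $v\mapsto W$ and $W\mapsto v$. They are almost surely inverse to each other under every centered Gaussian law whose covariance form is at most a multiple of $q_\emptyset$. We identify $v$ and $W$ in this way. By the covariance operator of $W$, we mean that of the variables $\int\psi\cdot dW$, $\psi\in L_2(\R_+;\R^2)$.

For $a\geq0$, let $\mathcal F_a=\sigma(W(k):k\le e^a)$, and define pathwise
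\[
V_a=\int_1^{e^a}k^{-1/2}dW(k),\qquad \beta^x_a=\int_0^a\bn_x(e^s)\cdot dV_s,\qquad b^x_a=\int_0^a\bar g(a-s)\,d\beta^x_s .
\]
Under $\bbP$, the processes $\beta^x$ are $(\mathcal F_a)$-Brownian motions with
\begin{equation}\label{eq:bracket}
d\langle\beta^x,\beta^y\rangle_a=\cos(e^a(x-y))\,da .
\end{equation}
Put $\tilde V_a=V_a-\int_0^ab_s^x\bn_x(e^s)\,ds$ and $\tilde\beta_a=\int_0^a\bn_x(e^s)\cdot d\tilde V_s$. The identity $g-\bar g=g*\bar g$ gives
\begin{equation}\label{eq:b}
b_a^x=\int_0^ag(a-s)\,d\tilde\beta_s ,
\end{equation}
and shows that $V\mapsto\tilde V$ is a linear bijection. Let $\bbP_x$ be the Gaussian law under which $W|_{[0,1]}$ and $\tilde V$ are independent planar Brownian motions. The drift $b^x$ is nonanticipative and continuous for every path. By Girsanov's theorem \cite[Theorem 7.7]{LS}, $\bbP_x\sim\bbP$ on $\mathcal F_a$, with density
\[
\Lambda_a(x)=\exp\Bigl(\int_0^ab^x_s\,d\beta^x_s-\frac12\int_0^a(b_s^x)^2ds\Bigr).
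\]
This is a fixed Borel functional of $\beta^x$, so it is jointly measurable in $(x,W)$.

Let $\cK_x$ be the operator with kernel $K_0(k,l)\bn_x(k)\bn_x(l)^\top$, where
\[
K_0(k,l)=(kl)^{-1/2}\phi(\log(k/l))\,1_{\{k,l>1\}} .
\]
It is bounded, since $K_0$ acts as convolution with $\phi\in L_1$ in the variable $\log k$.

\begin{Lemma}\label{lem:model}
Under both $\pQ_{x,d}$ and $\bbP_x$, the covariance operator of $W$ is bounded, has a bounded inverse, and differs from $I+\cK_x$ by a Hilbert--Schmidt operator. Consequently, $\pQ_{x,d}\sim\bbP_x$, and $q_\bc\asymp q_\emptyset$ for every $\bc$.
\end{Lemma}

\begin{proof}
Let $S(k)=k\int_0^\infty r(w)\sin(kw)\,dw$. Since
\[
\int_0^w\cos(ks)\cos(l(w-s))\,ds=\frac{k\sin kw-l\sin lw}{k^2-l^2},
\]
the Fourier transform of $r(|s|+|t|)$ is $4(S(k)-S(l))/(k^2-l^2)$. By Fourier inversion, the term $-\theta r(|s-x|+|t-x|)$ thus corresponds to the kernel $K(k,l)\bn_x(k)\bn_x(l)^\top$, where
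\begin{equation}\label{eq:K}
K(k,l)=-\frac{4\theta}{\pi}\,\frac{S(k)-S(l)}{(k^2-l^2)\sqrt{F(k)F(l)}} .
\end{equation}
We show that $K-K_0\in L_2(\R_+^2)$. For even $h_0,h_1\in C_c^\infty(\R)$, the endpoint expansion of Fourier integrals \cite[Section 2.8]{Erd} reads
\[
\int_0^\infty\bigl(h_0(w)+w^{2\nu}h_1(w)\bigr)e^{ikw}dw=\frac{ih_0(0)}{k}+c_\nu h_1(0)e^{i\pi\alpha}k^{-2\alpha}+O(k^{-3}),
\]
where $c_\nu=\int_0^\infty w^{2\nu}e^{-w}dw$. Apply this to $r$, and compare the real part with \eqref{eq:F}, to get $2c_\nu r_1(0)\cos\pi\alpha=1$. Next, $S'(k)=-\int_0^\infty wr'(w)\sin(kw)\,dw$, and $wr'(w)$ has the above form with $h_0(0)=0$ and $h_1(0)=2\nu r_1(0)$. Hence $S'(k)=\nu\cot(\pi\nu)k^{-2\alpha}+O(k^{-3})$. It follows that $S$ is bounded and that, for $k,l\geq1$,
\[
\frac{S(k)-S(l)}{k^2-l^2}=-\frac{\cot\pi\nu}{2}\,\frac{k^{-2\nu}-l^{-2\nu}}{k^2-l^2}+O\bigl((kl)^{-2}\bigr).
\]
Inserting this and \eqref{eq:F} in \eqref{eq:K} gives
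\[
|K-K_0|\le C|K_0|(k^{-1}+l^{-1})+C(kl)^{\alpha-2},\qquad k,l>1 .
\]
For $k\le1$ we have $|K(k,l)|\le C(1+l)^{\alpha-2}$, and $K$ is symmetric. These bounds are square integrable, because $\phi\in L_2$ and $\alpha<3/2$. In particular, $|K|$ defines a bounded operator, which justifies the Fourier inversion. The lower bound on the covariance is \eqref{eq:dom}.

Under $\bbP_x$, only the component $\beta^x$ of $W$ is modified. By \eqref{eq:b}, its covariance operator on $L_2(\R_+)$ is $(I+G)(I+G)^*$, where $G$ is convolution with $g$. The operator $I+G$ is invertible since $g-\bar g=g*\bar g$. By \eqref{eq:WH}, the kernel of $G+G^*+GG^*$ is
\[
\phi(a-a')-\int_0^\infty g(a+s)g(a'+s)\,ds,
\]
and the last term is $O(e^{-\eta(a+a')})$. The change of variables $k=e^a$, $l=e^{a'}$ turns the first term into $K_0$. The final claims follow from (G1) and \eqref{eq:dom}.
\end{proof}

We will use two lemmas on the likelihood. For a compact interval $B$ and $j\in\N$, set
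\[
Y_a(x)=\log\Lambda_a(x)-a,\qquad Z_a=\int_B\Lambda_a(y)\,dy,\qquad h_j(x)=\|b^x\|_{C^{0,1/4}([j-1,j])} .
\]

\begin{Lemma}\label{lem:one}
Let $x\in B$. Under $\bbP_x$,
\[
Y_a(x)=(\cI-1)a+M_a+R_a,\qquad \log Z_a\geq Y_a(x)-R_a' .
\]
Here $M$ is a continuous martingale with $\pE(M_a-M_{a'})^4\le C(a-a')^2$, and $\langle M\rangle_a/a\to\sigma^2=\int_0^\infty\phi^2$ almost surely. Each moment of $R_a$, $R'_a$ and $h_j(x)$ is bounded uniformly in $a$, $j$ and $x$.
\end{Lemma}

\begin{proof}
By \eqref{eq:b}, $\pE(b_a^x)^2\le C$ and $\pE(b^x_a-b^x_{a'})^2\le C|a-a'|$. The claim on $h_j$ follows from the Kolmogorov--Chentsov theorem.

We have $\log\Lambda_a(x)=\int_0^ab^x_s\,d\tilde\beta_s+\frac12\int_0^a(b^x_s)^2ds$, which has mean $\cI a+O(1)$. By It\^o's formula and \eqref{eq:WH}, its centered part is the iterated integral with respect to $\tilde\beta$, over $0<s'<s<a$, of
\[
g(s-s')+\int_s^ag(t-s)g(t-s')\,dt=\phi(s-s')+O(e^{-\eta(2a-s-s')}).
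\]
This gives the decomposition with $M_a=\int_0^a\int_0^s\phi(s-s')\,d\tilde\beta_{s'}d\tilde\beta_s$ and $\pE R_a^2\le C$. The inner integral in $M$ differs from a stationary ergodic moving average with variance $\sigma^2$ by a term whose $L_2$ norm decays exponentially. Hence $\langle M\rangle_a/a\to\sigma^2$ and $\pE(M_a-M_{a'})^2\le C|a-a'|$.

Now let $|x-y|\le e^{-a}$, and put $\Delta_s=b_s^x\bn_x(e^s)-b_s^y\bn_y(e^s)$. Then
\[
\log\frac{\Lambda_a(x)}{\Lambda_a(y)}=\int_0^a\Delta_s\cdot d\tilde V_s+\frac12\int_0^a|\Delta_s|^2ds .
\]
Since $|\bn_x(e^s)-\bn_y(e^s)|\le e^{s-a}$ and $W$ has a bounded covariance operator, $\pE|\Delta_s|^2\le Ce^{2(s-a)}$. The logarithm above is therefore bounded in $L_2$. Jensen's inequality on $B\cap[x-e^{-a},x+e^{-a}]$ gives the bound on $\log Z_a$ with $\pE(R'_a)^2\le C$. The higher moments are controlled by (G5).
\end{proof}

For $T\in\N$, let $m(x,y)$ be the minimum of $T$ and the least integer $j\geq0$ with $e^j|x-y|\geq1$.

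\begin{Lemma}\label{lem:two}
Let $m=m(x,y)$. There is a random variable $\mathcal E\geq0$ with $\bbP$-expectation at most one such that
\[
\Lambda_T(x)\Lambda_T(y)\le\Lambda_m(x)\,\mathcal E\,\exp\Bigl(C\sum_{j=m+1}^Th_j(x)h_j(y)e^{-(j-m)/4}\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $\mathcal E$ be the stochastic exponential at time $T$ of $\int1_{\{a>m\}}b_a^x\,d\beta_a^x+\int b_a^y\,d\beta_a^y$. By \eqref{eq:bracket},
\[
\Lambda_T(x)\Lambda_T(y)=\Lambda_m(x)\,\mathcal E\exp\Bigl(\int_m^Tb^x_ab^y_a\cos(e^a(x-y))\,da\Bigr).
\]
On $[j-1,j]$, substitute $w=e^{a-j}$. The Fourier transform of a $\frac14$-H\"older function on $[e^{-1},1]$ is at most $C|\omega|^{-1/4}$ times its H\"older norm. So this part of the integral is at most $Ch_j(x)h_j(y)(e^j|x-y|)^{-1/4}$. Finally, $e^m|x-y|\geq1$ if $m<T$.
\end{proof}

\subsection{Unknown positions}

\begin{Proposition}\label{prp:core}
Let $0<\nu<1$.
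\begin{enumerate}
\item If $\cI<1$, then for every compact interval $B$ we have $\int_B\bbP_x\,dx\ll\bbP$ and
\[
\lim_{\epsilon\to0}\ \sup_{\hat x}\int_B\bbP_x(|\hat x(W)-x|\le\epsilon)\,dx=0 .
\]
\item If $\cI\geq1$, there is a Borel set $A_d$ with $\bbP(A_d)=0$ and $\bbP_x(A_d)=1$ for all $x$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Fix $\cI<\gamma'<\gamma<1$. For $\lambda\geq1$, define
\[
G_{x,T}=\{\Lambda_j(x)\le\lambda e^{\gamma'j}\text{ and }h_j(x)\le\lambda j^{1/4}\text{ for }1\le j\le T\},\qquad G_x=\bigcap_TG_{x,T} .
\]
The probability $\bbP_x(G_x^c)$ does not depend on $x$. It tends to zero as $\lambda\to\infty$, by Lemma~\ref{lem:one} and the Borel--Cantelli lemma. If $|x-y|\le1$, Lemma~\ref{lem:two} gives, under $\bbP$,
\[
\pE\bigl(\Lambda_T(x)\Lambda_T(y)1_{G_{x,T}\cap G_{y,T}}\bigr)\le\lambda\exp\bigl(\gamma'm+C\lambda^2\sqrt{1+m}\bigr)\le C_\lambda|x-y|^{-\gamma}.
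\]
Let $B'$ be an interval of length at most one, and let $A\in\mathcal F_T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\int_{B'}\bbP_x(A\cap G_x)\,dx\le\pE\Bigl(1_A\int_{B'}\Lambda_T(x)1_{G_{x,T}}\,dx\Bigr)\le C_\lambda|B'|^{1-\gamma/2}\,\bbP(A)^{1/2}.
\end{equation}
The constant does not depend on $T$, so the inequality between the outer terms extends to all Borel sets $A$ by the monotone class theorem. Letting $\lambda\to\infty$ proves absolute continuity.

Next, cover $B$ by at most $C/\epsilon$ consecutive intervals $B_i$ of length $\epsilon$, and let $A_i$ be the event that $\hat x$ is within $\epsilon$ of $B_i$. Then $\sum_i\bbP(A_i)\le4$. Summing \eqref{eq:CS} over $i$, we get
\[
\int_B\bbP_x(|\hat x-x|\le\epsilon)\,dx\le|B|\,\bbP_0(G_0^c)+C_\lambda\epsilon^{(1-\gamma)/2}.
\]
Let $\epsilon\to0$ and then $\lambda\to\infty$.

(ii) For a compact interval $B$, let $A_B=\{\sup_{j\in\N}Z_j<\infty\}$. Under $\bbP$, $Z_j$ is a nonnegative martingale, so $\bbP(A_B)=1$. Let $x\in B$. Since $\cI\geq1$, Lemma~\ref{lem:one} gives $M_j\le\log Z_j+R_j'-R_j$, and hence
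\[
\bbP_x(A_B\cap\{M_j>\sqrt j\})\to0 .
\]
On the other hand, $\sigma>0$, and $M_a=\bar\beta(\langle M\rangle_a)$ for a Brownian motion $\bar\beta$. Thus $j^{-1/2}(M_j-\bar\beta(\sigma^2j))\to0$ in probability. The variable $j^{-1/2}\bar\beta(\sigma^2j)$ is asymptotically independent of any fixed event, as one sees by conditioning the event on a long initial segment of $\bar\beta$. So the displayed probability tends to a positive multiple of $\bbP_x(A_B)$, which must then be zero. Take $A_d=\bigcup_NA_{[-N,N]}^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visible}]
We claim that for each compact interval $B$ there is a Borel set $E_B\subset C(B)$ such that, for all $x\in B^*$ and $d\geq2$,
\begin{equation}\label{eq:EB}
\pQ_{x,d}(E_B)=\begin{cases}1,& d\geq3\text{ is visible},\\0,&\text{otherwise}.\end{cases}
\end{equation}
For $\nu\geq1$ this is Lemma~\ref{lem:kink}. For $\nu<1$, take $\delta<|B|/6$, and let $A\subset C(\R)$ be the union of the sets $A_d$ over all visible $d$. By Lemma~\ref{lem:model} and Proposition~\ref{prp:core}, $\pQ_{x,d}(A)$ has the value in \eqref{eq:EB} for almost every $x\in\R$. Let
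\[
A'=\{v: v(\cdot-y)\in A\text{ for almost every }y\}.
\]
Translation by $y$ maps $\pQ_{x,d}$ to $\pQ_{x+y,d}$. So, by Fubini's theorem, $\pQ_{x,d}(A')$ has that value for every $x$. Choose smooth $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$, where $\chi_1$ is supported in $B$ and equals one within distance $\delta$ of $B^*$. By Lemma~\ref{lem:patch} and Fubini's theorem, \eqref{eq:EB} holds for
\[
E_B=\{v\in C(B):\chi_0v_0+\chi_1v\in A'\text{ for $\pQ$-almost every }v_0\}.
\]

Let $\Phi$ consist of the pairs $(v,x)$ such that $v|_B\in E_B$ for all sufficiently short intervals $B$ with rational endpoints and $x\in B^*$. There are countably many such intervals. By Proposition~\ref{prp:local} and \eqref{eq:EB}, the following holds almost surely for all of them that lie in $J$. If $B$ contains no junction, then $E_B$ fails. If $B$ contains exactly one junction, and it lies in $B^*$, then $E_B$ occurs precisely when that junction is visible. For any $x$, all sufficiently short $B$ with $x\in B^*$ are of the first kind if $x$ is not a junction, and of the second kind if it is. This proves the first statement.

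If $\alpha\notin\N$, the restrictions of $\pQ_{0,d}$, $d\geq3$, to $[-1/j,1/j]$ are mutually orthogonal by Theorem~\ref{thm:known}. Hence some Borel function equals $d$ almost surely under each of them. Apply it to $u(x+\cdot)$ and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invisible}]
Up to a null set, $J^N$ is a countable union of boxes $B_1\times\dots\times B_N$, where the $B_i$ are disjoint compact intervals that avoid the junctions of $\bc$. Fix such a box. Choose $\delta$ and $\chi_0,\dots,\chi_N$ as in Lemma~\ref{lem:patch}, with $\chi_0=1$ within distance $\delta$ of the junctions of $\bc$, and $\chi_i=1$ within distance $\delta$ of $B_i$. For $x$ in the box, $\pP_{\Gamma_x}$ and $\pP_\Gamma$ are equivalent to the images of
\[
\pQ_\bc\otimes\pQ_{x_1,d_1}\otimes\dots\otimes\pQ_{x_N,d_N}\qquad\text{and}\qquad\pQ_\bc\otimes\pQ\otimes\dots\otimes\pQ,
\]
respectively, under the same map $(v_i)\mapsto\sum\chi_iv_i|_J$. By Lemma~\ref{lem:model} and Proposition~\ref{prp:core}, $\int_{B_i}\pQ_{x_i,d_i}\,dx_i\ll\pQ$. So each $\pP_\Gamma$-null set is $\pP_{\Gamma_x}$-null for almost every $x$, and the law $\bar\pP$ of $u|_J$ has a density with respect to $\pP_\Gamma$.

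By the last claim of Lemma~\ref{lem:model}, all the measures $\pP_{\Gamma_x}$ have the same Cameron--Martin space as $\pP_\Gamma$. Thus $\bar\pP$ is quasi-invariant under shifts in this space. The set where its density is positive is then invariant under these shifts up to null sets, so it has full measure by (G3). This proves (i).

For (ii), fix $i\geq1$ and all $v_j$ with $j\neq i$. Then $\hat x(\sum\chi_jv_j|_J)$ is an estimator based on $v_i$. By Lemma~\ref{lem:model} and Proposition~\ref{prp:core}, it equals $x_i$ with $\pQ_{x_i,d_i}$-probability zero for almost every $x_i$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Discrete observations}
Let $0<\nu<1$. It is enough to prove Theorem~\ref{thm:rates} when the data are $(v(j/n))_{j\in\mathbb Z}$ and, given $X=x$, the law of $v$ is an arbitrary centered Gaussian measure equivalent to $\pQ_{x,d}$. Indeed, for the lower bounds on $p_n$, take $v=\chi_0v_0+\chi_1u$ as in Lemma~\ref{lem:patch}, with $v_0$ independent of law $\pQ$, and $\chi_1$ supported in $J$ and equal to one near $J_0$. These data can be simulated from the original ones, and randomization does not increase $p_n$. For the upper bounds, extend $u|_J$ to $\R$ using the conditional law of $\pQ_{x,d}$ given the path on $J$. These data contain the original ones.

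Let $F_n(k)=\sum_{j\in\mathbb Z}F(k+2\pi nj)$. For $\psi\in L_2((0,\pi n);\R^2)$, let $\psi^\circ$ be its $2\pi n$-periodic extension with even first and odd second component. Then $U_n\psi=(F/F_n)^{1/2}\psi^\circ$ is an isometry into $L_2(\R_+;\R^2)$, and it maps $F_n^{1/2}\bn_{j/n}$ to $F^{1/2}\bn_{j/n}$. The former functions span the domain of $U_n$. Hence the data are equivalent to the process $W^n$ on $[0,\pi n]$ defined by
\[
\int\psi\cdot dW^n=\int U_n\psi\cdot dW .
\]
Put $T=\lceil\log(\pi n)\rceil$, and continue $W^n$ to $[0,e^T]$ with independent Brownian increments. Let $\pR^n_x$ be its law given $X=x$, and let $\pM_x^n$ be the law of $W|_{[0,e^T]}$ under $\bbP_x$. Put also $a_0=\lceil T^{1/4}\rceil$ and $a_1=T-a_0$.

\begin{Lemma}\label{lem:alias}
For each $x$, the sequence $\pR_x^n$ is contiguous to $\pM_x^n$. Further, the total variation distance between the two laws of the increments on $[e^{a_0},e^{a_1}]$ tends to zero.
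\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:model} and (G1), $W$ has covariance operator $I+\cK_x+E$ given $X=x$, and $I+\cK_x+E'$ under $\bbP_x$, where $E$ and $E'$ are Hilbert--Schmidt. On $[0,\pi n]$, the covariance operator of $W^n$ is $I+U_n^*(\cK_x+E)U_n$. All these operators are bounded above and below uniformly in $n$.

Let $\iota$ denote extension by zero, and let $l\le\pi n$. For $j\ne0$, the frequencies $l_j=|l+2\pi nj|$ satisfy $l_j\geq\pi n|j|$ and $F(l_j)/F_n(l)\le C((1+l)/(n|j|))^{2\alpha}$. Also, $\|K_0(\cdot,k)\|_{L_2}\le C(1+k)^{-1/2}$ for all $k$. So the column at $l$ of the kernel of $\cK_x(U_n-\iota)$ has $L_2$ norm at most
\[
C\Bigl(\frac{1+l}{n}\Bigr)^{2\alpha}(1+l)^{-1/2}+C\sum_{j\geq1}\Bigl(\frac{1+l}{nj}\Bigr)^{\alpha}(nj)^{-1/2}\le Cn^{-\alpha}(1+l)^{\alpha-1/2}.
\]
On functions supported in $[0,\lambda]$, with $1\le\lambda\le\pi n$, this operator thus has Hilbert--Schmidt norm at most $C(\lambda/n)^\alpha$. We also have
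\[
U_n^*\cK_xU_n-\iota^*\cK_x\iota=(U_n-\iota)^*\cK_xU_n+\iota^*\cK_x(U_n-\iota).
\]
The rows and columns of $\cK_x$ indexed by $[\pi n,e^T]$ have bounded Hilbert--Schmidt norm. Hence the covariance operators of $\pR_x^n$ and $\pM_x^n$ differ by a bounded amount in this norm.

On $[e^{a_0},e^{a_1}]$ the difference tends to zero. For the terms with $\cK_x$, this holds because $e^{a_1}/n\to0$. For $E$ and $E'$, it holds because $U_n$ and $\iota$ map functions supported in this band to functions vanishing on $[0,e^{a_0})$. Both claims now follow from (G2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Take $B=J_0$ in the definition of $Z_a$. Given a path on $[0,e^T]$, draw $X'$ from the density $\Lambda_T(y)/Z_T$ on $J_0$. Let $\pR^n$ and $\pM^n$ be the joint laws of $X$, the path and $X'$ when, given $X=x$, the path has law $\pR^n_x$ and $\pM^n_x$, respectively. Then
\begin{equation}\label{eq:contig}
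\pM^n(A_n)\to0\quad\text{implies}\quad\pR^n(A_n)\to0 .
\end{equation}
To see this, pass to subsequences along which $\pM^n(A_n\mid X=x)\to0$ for almost every $x$, and use Lemma~\ref{lem:alias} and dominated convergence. Part (i) follows from \eqref{eq:contig} and Proposition~\ref{prp:core}.

Under $\pM^n$, the variables $X$ and $X'$ are conditionally independent and identically distributed given the path. The joint density with respect to $dx\,d\bbP\,dy$ is $\Lambda_T(x)\Lambda_T(y)/(|J_0|Z_T)$. Write $Y_j=Y_j(X)$ and $\bar m=m(X,X')$. For numbers $w_1\geq\dots\geq w_{T+1}\geq0$, let $G$ be the event that $h_j(X)\le w_j$ and $h_j(X')\le w_j$ for all $j\le T$. The set $\{y\in J_0:m(x,y)=m\}$ has length at most $Ce^{-m}$. Therefore Lemma~\ref{lem:two} gives, for $0\le m\le T$ and $t\in\R$,
\begin{equation}\label{eq:key}
\pM^n\bigl(G,\ \bar m=m,\ Y_m\le\log Z_T-t\bigr)\le C\exp(Cw_{m+1}^2-t).
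\end{equation}

We prove (iii) next. Let $c=(\cI-1)/2>0$ and $w_j=\lambda(1+T-j)^{1/4}$. By Lemma~\ref{lem:one} and the symmetry between $X$ and $X'$, $\pM^n(G^c)\le C\lambda^{-8}$. The same lemma shows that $Y_m-\log Z_T$ is at most $-2c(T-m)$ plus a variable with fourth moment at most $C(1+T-m)^2$. Hence
\[
Y_m\le\log Z_T+\lambda-c(T-m)\quad\text{for all }m\le T,
\]
except with probability at most $C\sum_{j\geq0}(1+j)^2(\lambda+cj)^{-4}$. Let $\varepsilon(\lambda)$ be the sum of these two bounds, so that $\varepsilon(\lambda)\to0$ as $\lambda\to\infty$. By \eqref{eq:key},
\[
\pM^n(\bar m\le T-j_0)\le\varepsilon(\lambda)+C\sum_{j\geq j_0}\exp\bigl(C\lambda^2\sqrt j+\lambda-cj\bigr).
\]
Thus $T-\bar m$ is tight, and so is $n|X'-X|$. By \eqref{eq:contig}, $p_n(\epsilon_n)\to1$ if $n\epsilon_n\to\infty$. Conversely, the posterior density at $X$ is $\Lambda_T(X)/Z_T\le e^{T+R'_T}$. So every estimator satisfies
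\[
\pM^n(|\hat x_n-X|\le\epsilon_n)\le\pM^n(R'_T>\lambda)+2\epsilon_ne^{T+\lambda}
\]
for all $\lambda$. The left side therefore tends to zero if $n\epsilon_n\to0$, and \eqref{eq:contig} completes the proof of (iii).

Finally, let $\cI=1$. We work under $\pM^n$ unless stated otherwise. The path has density $Z_T/|J_0|$ with respect to $\bbP$, and $Z_j$ has $\bbP$-expectation $|J_0|$. Hence $\pM^n(Z_T<T^{-2}Z_j)\le T^{-2}$ for each $j\le T$. Together with Lemma~\ref{lem:one}, this gives $\log Z_T\geq\max_{j\le T}Y_j-T^{1/4}$ with probability tending to one. Take $w_j=T^{1/8}$, so that $\pM^n(G)\to1$, and sum \eqref{eq:key} over $m$ with $t=T^{1/3}$. It follows that
\[
\pM^n\Bigl(Y_{\bar m}\geq\max_{j\le T}Y_j-2T^{1/3}\Bigr)\to1 .
\]
By Lemma~\ref{lem:one} and the time change $M_a=\bar\beta(\langle M\rangle_a)$, the process $(Y_{\lfloor zT\rfloor}/(\sigma\sqrt T))_{0\le z\le1}$ converges in law to a Brownian motion. This has a unique maximizer $z^*$, and $\Pr(z^*>z)=\frac2\pi\arccos\sqrt z$ by L\'evy's arcsine law. Consequently, $\bar m/T$ converges to $z^*$ jointly with the process.

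Contiguity does not preserve limit laws, so we replace $\bar m$ by a variable that depends only on $X$ and on the band in Lemma~\ref{lem:alias}. Put $\check b^x_a=\int_{a_0}^a\bar g(a-s)\,d\beta_s^x$, and let $\check m(x)$ be the first maximizer, over integers $j\in[a_0,a_1]$, of
\[
\check Y_j(x)=\int_{a_0}^j\check b^x_a\,d\beta^x_a-\frac12\int_{a_0}^j(\check b_a^x)^2da-(j-a_0).
\]
Under $\bbP_x$ we have $\pE(b_a^x-\check b_a^x)^2\le Ce^{-2\eta(a-a_0)}$ and
\[
Y_j(x)-Y_{a_0}(x)-\check Y_j(x)=\int_{a_0}^j(b_a^x-\check b_a^x)\,d\tilde\beta_a+\frac12\int_{a_0}^j(b_a^x-\check b_a^x)^2da .
\]
The maximum of the absolute value of this expression over $j$ is bounded in probability. Since $a_0=o(T)$, the index $\check m(X)$ also maximizes $Y_j$ over $j\le T$ up to $o(\sqrt T)$, in probability. Hence
\begin{equation}\label{eq:arcsine}
(\bar m-\check m(X))/T\to0\ \text{ in probability},\qquad \check m(X)/T\to z^*\ \text{ in law}.
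\end{equation}
Both statements also hold under $\pR^n$, the first by \eqref{eq:contig} and the second by Lemma~\ref{lem:alias}. By the definition of $\bar m$, we conclude that $\pR^n(|X'-X|\le n^{-z})\to\Pr(z^*>z)$.

To show that no estimator $\hat x_n$ does better, fix $z'<z$ and consider the set
\[
D=\{x\in J_0:|\hat x_n-x|\le n^{-z},\ \check m(x)\le z'T\},
\]
which is determined by the path. By conditional independence, Jensen's inequality and \eqref{eq:arcsine},
\[
\pM^n(X\in D)^2\le\pM^n(X,X'\in D)\le\pM^n\bigl(|X-X'|\le2n^{-z},\ \check m(X)\le z'T\bigr)\to0 .
\]
By \eqref{eq:contig}, $\limsup_n\pR^n(|\hat x_n-X|\le n^{-z})\le\Pr(z^*>z')$. Letting $z'\uparrow z$ proves (ii).
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined which junctions of a road can be recovered from one realization of a Whittle--Mat\'ern field. The two most commonly used models behave very differently. For $\alpha=1$, leaving out side streets does not change the equivalence class of the law on the road. For $\alpha=2$, leaving out a junction gives an orthogonal law, however short the side street is, while misspecifying its degree gives an equivalent one. Between these values, a junction can be confirmed at a given position, but it can be found without such a hint only if $\nu\geq\nu_d$.

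These statements are asymptotic. For $\nu<1$, the evidence for a junction grows only logarithmically with the resolution, so the transition should be expected to be gradual at realistic sample sizes. We have not treated measurement noise, or the optimal localization rate for $\nu\geq1$. Another question arises if two roads are observed and it is not known whether they meet at a crossing or pass each other on a bridge. The unknown position is then two-dimensional, and a crossing also forces the two paths to agree at one point, so we expect a different threshold.

\appendix
\section{Facts on Gaussian measures}\label{app}
The following can be found in \cite{Bog,LT}. All Gaussian laws are centered.
\begin{itemize}
\item[(G1)] Two Gaussian measures with covariance forms $q$ and $q'$ are either equivalent or orthogonal. They are equivalent if and only if $q\asymp q'$ and $q'-q$ is Hilbert--Schmidt with respect to $q$. The condition $q\asymp q'$ holds if and only if the Cameron--Martin spaces coincide as sets.
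\item[(G2)] If $C^{-1}q\le q'\le Cq$, then the relative entropy is at most a constant, depending only on $C$, times the squared Hilbert--Schmidt norm of $q'-q$. For two sequences of measures, bounded relative entropy implies contiguity, and relative entropy tending to zero implies that the total variation distance tends to zero.
\item[(G3)] A Borel set that is invariant up to null sets under all Cameron--Martin shifts has measure zero or one.
\item[(G4)] A Gaussian sequence that is not relatively compact in $L_2$ is almost surely unbounded. This follows from Sudakov's inequality and Fernique's theorem.
\item[(G5)] On the sum of the Wiener chaoses of order at most two, all $L_p$ norms with $1\le p<\infty$ are equivalent, with constants depending only on $p$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Ber} N. Berestycki (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22, no.~27.
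\bibitem{Bog} V. I. Bogachev (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem{BLS} D. Bolin, W. Li and D. Sanz-Alonso (2025). Elliptic Bayesian inverse problems on metric graphs. arXiv:2507.18951.
\bibitem{BSW} D. Bolin, A. B. Simas and J. Wallin (2024). Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} 30, 1611--1639. arXiv:2205.06163.
\bibitem{BSWmarkov} D. Bolin, A. B. Simas and J. Wallin (2023). Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.
\bibitem{BSWinf} D. Bolin, A. B. Simas and J. Wallin (2023). Statistical inference for Gaussian Whittle--Mat\'ern fields on metric graphs. arXiv:2304.10372.
\bibitem{BSWbridge} D. Bolin, A. B. Simas and J. Wallin (2026). A bridge representation of Gaussian Whittle--Mat\'ern fields on compact metric graphs. arXiv:2609.18375.
\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17, 15--53.
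\bibitem{cusp} S. Dachian, N. Kordzakhia, Yu. A. Kutoyants and A. Novikov (2018). Estimation of cusp location of stochastic processes: a survey. \emph{Stat. Inference Stoch. Process.} 21, 345--362.
\bibitem{DM} B. Davis and I. Monroe (1984). Randomly started signals with white noise. \emph{Ann. Probab.} 12, 922--925.
\bibitem{Erd} A. Erd\'elyi (1956). \emph{Asymptotic Expansions}. Dover.
\bibitem{Kahane} J.-P. Kahane (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.
\bibitem{KSN} C. G. Kaufman, M. J. Schervish and D. W. Nychka (2008). Covariance tapering for likelihood-based estimation in large spatial data sets. \emph{J. Amer. Statist. Assoc.} 103, 1545--1555.
\bibitem{KPS} V. Kostrykin, J. Potthoff and R. Schrader (2011). Finite propagation speed for solutions of the wave equation on metric graphs. arXiv:1106.0817.
\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
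\bibitem{LS} R. S. Liptser and A. N. Shiryaev (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.} 23, 1125--1138.
\bibitem{Yaskov} P. A. Yaskov (2024). Spontaneously started signals with white noise. \emph{Teor. Veroyatnost. i Primenen.} 69, 712--728.
\bibitem{Zhang} H. Zhang (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.
\end{thebibliography}

\end{document}
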